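# Predicting Choice with Limited Violation Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-dependent aggregation (Rosenfeld, Oshiba and Singer, 2019) improves choice prediction by letting the predicted item change when another item is removed. Its authors call the frequency of such changes *violation capacity*, and observe that it rises with accuracy. We ask how much any predictor can gain from a given capacity when the items of a choice set are drawn i.i.d.

Suppose that a set contains, on average, at most $K$ unchosen items whose removal changes the prediction. We show that an additive model with interactions of order $j$ places the predicted item on a shortlist for all but a $K/j+\epsilon$ fraction of sets. The shortlist is long, but its length depends only on $j$, $K$ and $\epsilon$. A construction shows that $K/j$ is exactly right for large sets. Top-1 prediction has a threshold: for $K<j$, some order-$j$ model agrees with the predictor with probability bounded away from zero, while at $K=j$ all of them can be at chance level. Finally, for uniformly random sets from a large catalog of $N$ items, $O(N^j\log N)$ examples suffice to reach shortlist error $K/j+\epsilon$. When sets are much larger than the shortlist, no learner does appreciably better in the worst case with $o(N^{j+1})$ examples.

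## 1 Introduction

What people choose depends on what else they are shown. A model that scores each item separately misses this, because it obeys the *independence of irrelevant alternatives* (IIA) [12]. Many recent models therefore let the score of an item depend on the whole set. This raises a basic question: how often must a model depart from IIA in order to outperform simpler models?

We consider the standard prediction task. A user sees a set $s$ of $n$ items from a space $\mathcal X$ and chooses some $y\in s$. A predictor $h$ maps each nonempty set of at most $n$ items to one of its members, and its error is $\varepsilon(h)=\Pr[h(s)\ne y]$.

Rosenfeld, Oshiba and Singer [16] build predictors by aggregating $\ell$ item scores in a set-dependent way. They prove an upper bound on the approximation error that improves with $\ell$. To explain their experiments, they introduce the following measure.

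**Definition 1 (Violation capacity, after [16]).** An item $z\in s\setminus\{h(s)\}$ is a **decoy** if $h(s\setminus\{z\})\ne h(s)$. Let $d_h(s)$ be the number of decoys in $s$, and let $K(h)=\mathbb E\,d_h(s)$. The **violation capacity** of $h$ is
$$\kappa(h)=K(h)/(n-1).$$

The word "decoy" comes from [8]. The formula in [16, Sec. 4.2] is written with the label $y$ in place of $h(s)$. We follow the accompanying description, under which IIA predictors have capacity zero.

The experiments in [16] show accuracy and $\kappa$ rising together, and the authors conjecture that a suitable measure of violations can characterize learnability exactly. They give no lower bound on error. We prove matching bounds on both approximation and learning in terms of $K=(n-1)\kappa$, for sets drawn at random. Our benchmarks are additive models of order $j$, where $j=1$ is IIA and $j=2$ allows pairwise context effects. We make the following contributions:

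- **A lower bound on approximation error.** For i.i.d. items, the error of any predictor is at least the best shortlist error of order-$j$ models, minus $K/j+\epsilon$. The shortlist length does not depend on $n$, on $\mathcal X$, or on the architecture of the predictor.
- **A matching construction.** For $K\le j$, the term $K/j$ cannot be replaced by anything smaller that is valid for all $n$.
- **A threshold at every integer.** Order-$j$ models are guaranteed a constant top-1 agreement with the predictor, uniformly in $n$, if and only if $K<j$.
- **A learning curve.** For uniformly random sets from $N$ items, the best worst-case shortlist error is about $K/j$ for all sample sizes between $N^j\log N$ and $N^{j+1}$. This requires $K\le j$, a long shortlist, much larger sets, and $N\to\infty$.

**Paper organization.** Sec. 1.1 discusses earlier work and Sec. 2 defines the model. Sec. 3 states our results on approximation (Sec. 3.1) and estimation (Sec. 3.2). Sec. 4 shows by example why their restrictions are needed, and Sec. 5 concludes. Proofs are in the appendices.

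### 1.1 Related material

A choice function on all subsets of a finite set has no decoys exactly when it maximizes a utility [17]. Ambrus and Rozen [1] show that, for generic scale-invariant aggregation rules, five additional utilities per violation suffice. The upper bound of [16] builds on their construction. For $n=3$, every cyclic triple of pairwise choices forces a decoy, and Fox and Sudakov [5] bound the distance of a tournament from transitivity by its number of cyclic triples. Kalai [10] shows that utility-maximizing choice among $N$ items is learnable from $O(N)$ examples.

The expansion of context effects by order goes back to Batsell and Polking [2]. It underlies the models of [15, 18, 20], where the order is chosen by the modeler. We derive the order from how often the predictor violates IIA.

The closest mathematical results concern Boolean functions of small total influence. Such functions are close to low-degree polynomials [14, Ch. 3]. Bourgain [6], Hatami [7], and Keevash, Lifshitz, Long and Minzer [11] give finer structure theorems. These results are governed by the total influence, whereas our threshold is set by one direction of influence: the items whose removal makes the chosen item lose. Separating the two directions is familiar from monotonicity testing [4]. To our knowledge, the exact relation between this count and the order of interaction is new. Our final duality step adapts a known idea from hard-core lemmas [9] and from the geometry of soft-margin classifiers [3].

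## 2 Model

**Choice sets.** Let $n\ge2$. In the *independent model*, $s$ consists of $n$ i.i.d. draws from a non-atomic distribution $P$ on a standard Borel space $\mathcal X$. In the *catalog model*, $s$ is a uniformly random $n$-subset of $[N]=\{1,\dots,N\}$. We use the independent model unless stated otherwise. All functions are measurable.

**Aggregators.** An aggregator in [16] predicts the maximizer of
$$g(x,s)=\langle w(s),\varphi(x,s)\rangle,$$
where $w$ and $\varphi$ are built from item scores $F(x)\in\mathbb R^\ell$.

If these components are unrestricted, no lower bound can depend on $\ell$ alone once $\ell\ge2$. Given any predictor $h$, let $F$ embed $\mathcal X$ in the unit circle and take $\varphi(x,s)=F(x)$ and $w(s)=F(h(s))$. This aggregator computes $h$. We therefore allow arbitrary predictors and restrict their violation capacity.

**Low-order scores.** A score has **order $j$** if it has the form
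$$\psi(x,s)=\sum_{C\subseteq s\setminus\{x\},\ |C|<j}u(x,C)$$
for some real function $u$. Each term involves at most $j$ items, counting $x$.

**Shortlists.** The experiments in [16] report top-1 and top-5 accuracy. For an integer $M\ge1$, define
$$\mathrm{Top}_M(\psi,s)=\big\{x\in s:\ |\{z\in s:\psi(z,s)\ge\psi(x,s)\}|\le M\big\}.$$
This set has at most $M$ items, and ties count against the score. We write
$$\mathrm{err}_M(\psi,h)=\Pr[h(s)\notin \mathrm{Top}_M(\psi,s)].$$
More generally, a *shortlist rule of length $M$* is any map $R$ on $n$-sets with $R(s)\subseteq s$ and $|R(s)|\le M$. Its error on $h$ is $\Pr[h(s)\notin R(s)]$.

## 3 Theoretical Analysis

We measure how far a predictor with $K(h)\le K$ can be from all order-$j$ scores by
$$\Gamma_j(K,M)=\sup_{n,\ P,\ h:\,K(h)\le K}\ \ \inf_{\psi\text{ of order }j}\mathrm{err}_M(\psi,h).$$
The results of Sec. 3.1 give
$$\lim_{M\to\infty}\Gamma_j(K,M)=\min\{1,K/j\},\qquad\qquad \Gamma_j(K,1)<1\iff K<j. \tag{1}$$
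Sec. 3.2 shows that the same ratio $K/j$ governs learning from a finite sample.

### 3.1 Approximation Error

Our main theorem says that almost every choice made with fewer than $j$ decoys is ranked highly by a single order-$j$ score. Let
$$M(j,K,\epsilon)=\Big\lceil\exp\big(432\,j\,4^j(1+K)^2/\epsilon^2\big)\Big\rceil .$$

**Theorem 1.** *Let $j\ge1$, $K\ge0$, $\epsilon\in(0,1)$ and $M=M(j,K,\epsilon)$. In the independent model, for every predictor $h$ with $K(h)\le K$, there is an order-$j$ score $\psi$ with*
$$\mathrm{err}_M(\psi,h)\ \le\ \Pr[d_h(s)\ge j]+\epsilon\ \le\ K(h)/j+\epsilon .$$

The value of $M$ is very large, so the theorem is informative only for very large sets. What matters for (1) is that $M$ does not grow with $n$.

If $y=h(s)$ and $h(s)$ is on the shortlist, then so is $y$. This gives a converse to the approximation bound of [16].

**Corollary 1.** *Let $s$ follow the independent model, let $y$ have any conditional distribution given $s$, and let $M=M(j,K,\epsilon)$. Every predictor $h$ with $\kappa(h)\le K/(n-1)$ satisfies*
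$$\varepsilon(h)\ \ge\ \inf_{\psi\text{ of order }j}\Pr[y\notin\mathrm{Top}_M(\psi,s)]-\frac Kj-\epsilon .$$

This applies to every aggregator, whatever its dimension, base class or set functions. Theorem 1 also has a consequence for top-1 prediction.

**Corollary 2.** *Let $0\le K<j$, $\delta=1-K/j$ and $M=M(j,K,\delta/2)$. In the independent model, if $K(h)\le K$, then some order-$j$ score has $h(s)$ as its unique maximizer with probability at least $\delta/(6M)$.*

The next result shows that neither the ratio $K/j$ nor the condition $K<j$ can be improved.

**Theorem 2.** *Let $j\ge1$, $n>j$, $0<K\le j$ and $\epsilon>0$. There are a non-atomic $P$ and a predictor $h$ with $K(h)\le K$ such that, for every order-$j$ score $\psi$ and every $M\le n$,*
$$\mathrm{err}_M(\psi,h)\ \ge\ \Big(1-\frac Mn\Big)\frac Kj-\epsilon .$$

At $K=j$ and $M=1$, every order-$j$ score agrees with $h$ with probability at most $1/n+\epsilon$. Theorems 1 and 2 and Corollary 2 together prove (1).

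For $j=1$ the threshold is $\kappa=1/(n-1)$. A predictor whose capacity stays a constant factor below this value agrees with some utility maximizer on a constant fraction of sets. At this value, it can be unrelated to every utility.

For comparison, here is what the standard low-degree argument [14] gives.

**Proposition 1.** $\Gamma_j(K,1)\le(2+4K)/j$.

By Theorem 2, this is tight up to a factor of six when $1\le K\le j$. However, it says nothing until $j>4K+2$. In particular it says nothing about IIA or pairwise models, even when $K=0$.

The proof of Theorem 1 has three steps. First, revealing a random half of a set that contains all its decoys typically leaves the chosen item a non-negligible chance of winning. Second, we apply this to two halves that overlap in a small random fraction $\rho$ of the set. Fewer than $j$ decoys all fall in the overlap with probability at least $\rho^{j-1}$, while interactions of order above $j$ contribute at most $\rho^j$. For small $\rho$, the difference must come from low-order interactions. Third, convex duality turns this into a single score. The details are in Appendix A.

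### 3.2 Estimation Error

We now turn to the catalog model. A learner receives $m$ independent examples $(s,h(s))$, and knows only that $K(h)\le K$.

**Theorem 3.** *Fix $j\ge1$, $n>j$, $0<K\le j$ and $\epsilon\in(0,1)$, and let $N\to\infty$.*

1. *Let $M=M(j,K+1,\epsilon/2)$. With $m=O(jn\epsilon^{-2}N^j\log N)$ examples, an order-$j$ score that minimizes the empirical top-$M$ error has $\mathrm{err}_M\le K/j+\epsilon$ with probability at least $1-1/N$.*
2. *Let $M\le n$. Consider any learner, possibly randomized, that outputs a shortlist rule of length $M$ from $m=o(N^{j+1})$ examples. For all large $N$, its expected error is at least $(1-M/n)K/j-\epsilon$ on some $h$ with $K(h)\le K$.*

The worst-case learning curve is thus a staircase. Fix a target error $0<\gamma<\min\{1,K\}$ with $K/\gamma$ not an integer. Take $M$ sufficiently large, and then $n$ sufficiently large. The number of examples needed is
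$$N^{\lceil K/\gamma\rceil},$$
up to constants and a factor of $\log N$. In this setting, violation capacity itself gives the kind of characterization conjectured in [16]. The upper bound is statistical, and we make no claim about running time.

## 4 Examples

**Shortlists are needed.** The bound $K/j+\epsilon$ fails for $M=1$, already for a simple model of the form proposed in [16]:
$$g(x,s)=\big\langle v,\ \mu\big(F(x)-r(F(s))\big)\big\rangle .$$
Let items be uniform on $[0,1]$, and set $\sigma=\theta/n$. Use the linear scores $F(x)=(2x/\sigma,\,-x)$ and the weights $v=(1,\,4/\sigma)$. In each coordinate, use the reference point $r=\max-1$ and the loss-averse function $\mu(z)=\min\{z,3z\}$.

**Proposition 2.** *For $n\ge3$ and $0<\theta\le1/6$, the resulting predictor $h$ has $K(h)\le\theta^2$, and $\mathrm{err}_1(\psi,h)\ge\theta/8$ for every order-1 score $\psi$.*

A small capacity can therefore buy a top-1 advantage of order $\sqrt K$. The predictor reverses comparisons between nearly equal items, as in Tversky's lexicographic semiorder [19]. Fox and Sudakov [5] found the same square root for tournaments.

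**An assumption on the sets is needed.** Draw $n$ uniform items from $\mathbb R/\mathbb Z$, conditioned to sum to zero. Any $n-1$ of them determine the last. Arbitrary choices on these $n$-sets therefore extend to their $(n-1)$-subsets without creating a decoy. Under this distribution, capacity zero places no restriction on the choices.

## 5 Conclusions

For independently drawn items, the average number of decoys determines the worst-case distance between a predictor and the low-order models, measured on long shortlists. Escaping all order-$j$ models on a fraction $\gamma$ of large sets costs $j\gamma$ decoys on average, and this many suffice. For uniformly random sets from a large catalog, the same exchange rate determines the exponent of the sample complexity.

Two questions remain. We have not determined the shortest shortlist for which Theorem 1 holds, and a much smaller value would be needed for the set sizes used in [16]. It would also be useful to know which dependencies between the displayed items preserve the result.

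## Appendix A. Approximation Error

### A.1 Definitions

Fix $j$, $\epsilon$, and a predictor $h$ with $K(h)\le K$. Set
$$\eta=\frac\epsilon2,\qquad L=\frac{12\cdot2^j(1+K)}{\epsilon},\qquad \tau=\frac{e^{-L^2}}{L},\qquad \rho=\frac{\tau^2}{4}.$$
Since $L\ge24$,
$$\rho^{-j}=(4L^2e^{2L^2})^j\le e^{3jL^2}\le M(j,K,\epsilon).$$

Write a choice set with one marked item as $(x,z_1,\dots,z_{n-1})$, and let $I=\{1,\dots,n-1\}$. Let $\nu=nP^{\otimes n}$, and write $\nu[a]$ for the integral of $a$. Norms and inner products are those of $L^2(\nu)$. Call a function *symmetric* if it is invariant under permutations of the $z_i$. For such a function, $\nu[a]=\mathbb E\sum_{x\in s}a(x,s)$.

Define
$$\chi=\mathbf 1\{h(s)=x\},\qquad \chi_i=\mathbf 1\{h(s\setminus\{z_i\})=x\},\qquad B=\{i\in I:\chi=1,\ \chi_i=0\}.$$
The measure $Q=\chi\nu$ is a probability measure. Under $Q$, the set $s$ has its original distribution, $x$ is the predicted item, and $B$ indexes the decoys. We have
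$$\sum_{i\in I}\nu[(\chi-\chi_i)_+]=K(h),\qquad \sum_{i\in I}\nu[(\chi_i-\chi)_+]=1+K(h). \tag{2}$$
The first sum counts decoys. The second counts all $z\in s$ with $h(s\setminus\{z\})\ne h(s)$, namely the decoys and $h(s)$ itself.

For $S\subseteq I$, let $E_S$ denote conditional expectation given $x$ and $(z_i)_{i\in S}$. We use the orthogonal decomposition of product spaces [14, Sec. 8.3], applied for each fixed $x$. For $q\in L^2(\nu)$, the functions
$$q_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}E_Vq,\qquad U\subseteq I,$$
are mutually orthogonal, and $E_Sq=\sum_{U\subseteq S}q_U$. The map $\Pi q=\sum_{|U|<j}q_U$ is an orthogonal projection. If $q$ is symmetric, then $\Pi q$ is an order-$j$ score.

### A.2 Two lemmas

The first lemma says that once all decoys have been revealed, the remaining items rarely turn a very unlikely winner into the actual winner.

**Lemma 1 (Revealing the decoys).** *For every fixed $S\subseteq I$,*
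$$Q\big(B\subseteq S,\ E_S\chi<e^{-L^2}\big)\le\frac{2(1+K)}{L}.$$

*Proof.* List $I\setminus S$ as $i_1,\dots,i_k$, and let $S_t=S\cup\{i_1,\dots,i_t\}$. Define
$$p_t=E_{S_t}\chi,\qquad p'_t=E_{S_t}\chi_{i_t}=E_{S_{t-1}}\chi_{i_t}.$$
The last equality holds because $\chi_{i_t}$ does not depend on $z_{i_t}$. Almost surely under $Q$, all $p_t$ are positive and $p_k=1$. Set
$$a_t=\frac{(p_t-p'_t)_+}{p_t},\qquad b_t=\frac{(p'_t-p_{t-1})_+}{p_{t-1}},$$
with value zero when the denominator vanishes. Conditioning and then applying Jensen's inequality gives
$$\mathbb E_Q\,a_t=\nu[p_ta_t]\le\nu[(\chi-\chi_{i_t})_+],\qquad \mathbb E_Q\,b_t=\nu[p_{t-1}b_t]\le\nu[(\chi_{i_t}-\chi)_+].$$
By (2),
$$\mathbb E_Q\sum_t(b_t+La_t)\le1+K+LK. \tag{3}$$

Call step $t$ a *jump* if $p'_t\le p_t/L$. Let $J_t$ be the indicator that $t$ is the first jump. It depends only on $x$ and the items indexed by $S_t$, so
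$$Q(J_t=1,\ i_t\notin B)=\nu[J_t\chi\chi_{i_t}]\le\nu[J_tp'_t]\le\frac{\nu[J_tp_t]}{L}=\frac{Q(J_t=1)}{L}.$$
If $B\subseteq S$, then no $i_t$ lies in $B$. Summing over $t$, the probability that $B\subseteq S$ and some jump occurs is at most $1/L$.

Suppose that no jump occurs. Then $1-a_t\ge1/L$ for all $t$, so $-\ln(1-a_t)\le a_t/(1-a_t)\le La_t$. Also,
$$p_t(1-a_t)\le p'_t\le p_{t-1}(1+b_t).$$
Taking logarithms and summing gives $\ln(1/p_0)\le\sum_t(b_t+La_t)$. By (3) and Markov's inequality, the probability that no jump occurs and $p_0<e^{-L^2}$ is at most $(1+K+LK)/L^2$. The two bounds add up to at most $2(1+K)/L$. ∎

Let $\mathcal C$ be the set of symmetric functions $q$ satisfying
$$0\le q\le\chi\,\mathbf 1\{|B|<j\},\qquad \nu[q]=\eta .$$
Each member of $\mathcal C$ selects mass $\eta$ from the choices made with fewer than $j$ decoys.

**Lemma 2 (Few decoys force low-order weight).** *Every $q\in\mathcal C$ has $\|\Pi q\|^2\ge\eta\rho^j$.*

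*Proof.* For $S\subseteq I$, let $A_S=\mathbf 1\{E_Sq\ge\tau\}$. We first show that, for each fixed $S$,
$$\nu\big[q\,\mathbf 1\{B\subseteq S,\ A_S=0\}\big]\le\frac{3(1+K)}{L}. \tag{4}$$
Since $q\le\chi$, Lemma 1 bounds the part where $E_S\chi<e^{-L^2}$ by $2(1+K)/L$. The rest lies in the event $G=\{E_Sq<\tau,\ E_S\chi\ge e^{-L^2}\}$, on which $E_Sq\le E_S\chi/L$. This event depends only on $x$ and the items indexed by $S$. Hence $\nu[q\mathbf 1_G]=\nu[(E_Sq)\mathbf 1_G]\le1/L$, proving (4).

Now partition $I$ at random into $Z$, $Y$ and $Y'$. Each index independently joins these sets with probabilities $\rho$, $(1-\rho)/2$ and $(1-\rho)/2$.

For a fixed partition, $A_{Z\cup Y}$ and $A_{Z\cup Y'}$ are conditionally independent given $x$ and $(z_i)_{i\in Z}$. By Markov's inequality, each has conditional mean at most $E_Zq/\tau$. Since $q\le1$,
$$\|E_Zq\|^2\ \ge\ \tau^2\,\nu[A_{Z\cup Y}A_{Z\cup Y'}]\ \ge\ \tau^2\,\nu[q\,A_{Z\cup Y}A_{Z\cup Y'}]. \tag{5}$$

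Next fix a point $(x,z_1,\dots,z_{n-1})$ with $q>0$, so that $|B|\le j-1$. With probability taken over the partition, let
$$\xi=\Pr[A_{Z\cup Y}=0\mid B\subseteq Z].$$
The value is the same with $Y'$ in place of $Y$. Thus
$$\Pr[A_{Z\cup Y}A_{Z\cup Y'}=1]\ \ge\ \rho^{|B|}(1-2\xi)_+\ \ge\ \rho^{j-1}(1-2\xi). \tag{6}$$

Let $S$ contain each index independently with probability $(1+\rho)/2\ge1/2$. The law of $Z\cup Y$ given $B\subseteq Z$ equals the law of $S$ given $B\subseteq S$. Therefore
$$\xi\le2^{j-1}\Pr[B\subseteq S,\ A_S=0].$$
This bound loses no factor depending on $\rho$. Integrating it against $q$ and using (4),
$$\nu[q\xi]\le 2^{j-1}\cdot\frac{3(1+K)}{L}=\frac\eta4 .$$
Averaging (5) over the partition and applying (6) now gives
$$\mathbb E_Z\|E_Zq\|^2\ge\tau^2\rho^{j-1}\,\frac\eta2=2\eta\rho^j .$$
On the other hand, orthogonality and $\|q\|^2\le\nu[q]=\eta$ give
$$\mathbb E_Z\|E_Zq\|^2=\sum_U\rho^{|U|}\|q_U\|^2\le\|\Pi q\|^2+\eta\rho^j .$$
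Comparing the last two displays proves the lemma. ∎

### A.3 Proof of Theorem 1

If $\Pr[d_h(s)<j]<\eta$, the claimed bound exceeds one. Otherwise $\mathcal C$ is nonempty. It is closed, bounded and convex in $L^2(\nu)$, so the continuous convex function $\|\Pi q\|^2$ attains its minimum at some $q^*\in\mathcal C$. The optimality condition is
$$\langle q,\Pi q^*\rangle\ge\|\Pi q^*\|^2\qquad\text{for all }q\in\mathcal C.$$
Define the order-$j$ score $\psi=\eta\,\Pi q^*/\|\Pi q^*\|^2$. By this condition and Lemma 2,
$$\langle q,\psi\rangle\ge\eta\ \text{ for all }q\in\mathcal C,\qquad\qquad \|\psi\|^2\le\eta\rho^{-j}\le\eta M. \tag{7}$$

Suppose that $Q(|B|<j,\ \psi<1)\ge\eta$. Then a positive multiple $q$ of $\chi\mathbf 1\{|B|<j,\ \psi<1\}$ belongs to $\mathcal C$. It satisfies $\langle q,\psi\rangle<\nu[q]=\eta$, contradicting (7). Hence
$$\Pr[\psi(h(s),s)<1]\le\Pr[d_h(s)\ge j]+\eta .$$

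The expected number of items $x\in s$ with $\psi(x,s)\ge1$ is at most $\|\psi\|^2\le\eta M$. So there are more than $M$ such items with probability at most $\eta$. If $\psi(h(s),s)\ge1$ and there are at most $M$ such items, then $h(s)\in\mathrm{Top}_M(\psi,s)$. This proves the first inequality of the theorem. The second is Markov's inequality. ∎

### A.4 Top-1 bounds

*Proof of Corollary 2.* Theorem 1 gives a score $\psi$ with $h(s)\in\mathrm{Top}_M(\psi,s)$ with probability at least $\delta/2$. Partition $\mathcal X$ into finitely many cells of equal probability. For enough cells and a large enough $\lambda$, the following hold together with probability at least $0.49\delta$:

- $h(s)$ is on the shortlist;
- the items of $s$ lie in distinct cells;
- $|\psi(x,s)|<\lambda/2$ for all $x\in s$.

Keep each cell independently with probability $1/M$, and subtract $\lambda$ from the score of every item outside the kept cells. The new score still has order $j$.

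On a set with the three properties, at most $M-1$ other items originally scored as high as $h(s)$. If the cell of $h(s)$ is kept and their cells are not, then $h(s)$ becomes the unique maximizer. This has probability at least $M^{-1}(1-1/M)^{M-1}\ge1/(eM)$. Some fixed choice of cells therefore succeeds with probability at least $0.49\delta/(eM)\ge\delta/(6M)$. ∎

*Proof of Proposition 1.* Since $\chi_i$ does not depend on $z_i$, orthogonality and (2) give
$$\sum_U|U|\,\|\chi_U\|^2=\sum_i\|\chi-E_{I\setminus\{i\}}\chi\|^2\le\sum_i\|\chi-\chi_i\|^2\le1+2K.$$
Thus $\psi=\Pi\chi$ has $\|\chi-\psi\|^2\le(1+2K)/j$. If some $z\ne h(s)$ scores at least as high as $h(s)$, then
$$(1-\psi(h(s),s))^2+\psi(z,s)^2\ge\tfrac12.$$
Hence $\mathrm{err}_1(\psi,h)\le2\|\chi-\psi\|^2$. ∎

## Appendix B. The Matching Construction

In this appendix and the next, $\eta$ is a free parameter. We start in the catalog model.

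**Lemma 3 (A random predictor).** *Let $j<n\le N$, $\beta\in[0,1]$ and $\eta>0$. There is a random predictor $h$ on $[N]$ with the following property. For every fixed family $\mathcal R$ of shortlist rules, with probability at least*
$$1-(1+|\mathcal R|)\exp\big(-2\eta^2N^{j+1}/n^{2j+2}\big),$$
*we have $K(h)\le j(\beta+\eta)$, and every rule in $\mathcal R$ of length $M$ has error at least $\beta(1-M/n)-\eta$.*

*Proof.* Give each ordered $(j+1)$-tuple of distinct items an independent uniform value in $[0,1]$, breaking ties by a fixed order. An $n$-set contains $k=n!/(n-j-1)!$ tuples. Call a set *active* if it contains a tuple of value above $(1-\beta)^{1/k}$. On an active set, $h$ returns the first entry of the highest-valued tuple. On an inactive set, it returns the largest item.

Subsets of an inactive set are inactive, so an inactive set has no decoys. In an active set, only the other $j$ entries of the best tuple can be decoys. Thus $K(h)$ is at most $j$ times the fraction of active $n$-sets.

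A fixed $n$-set is active with probability $\beta$. Given that it is active, its predicted item is uniform in the set, by symmetry. For a fixed rule $R$ of length $M$, the fraction of sets that are active and have $h(s)\notin R(s)$ therefore has expectation at least $\beta(1-M/n)$.

McDiarmid's inequality [13] concerns a function of $T$ independent variables that changes by at most $c$ when one variable changes. It bounds the probability of a deviation of $\eta$ from the mean, in a given direction, by $\exp(-2\eta^2/(Tc^2))$. Here $T\le N^{j+1}$. One value affects only the sets containing its tuple, so each fraction above has $c\le(n/N)^{j+1}$. A union bound completes the proof. ∎

**Lemma 4 (Counting scores).** *For each $M$, order-$j$ scores on $[N]$ induce at most $(2n^2N^n+1)^{jN^j}$ rules $\mathrm{Top}_M(\psi,\cdot)$.*

*Proof.* A score is linear in at most $jN^j$ parameters $u(x,C)$. Its shortlists are determined by the signs of at most $n^2N^n$ linear forms $\psi(x,s)-\psi(z,s)$.

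Any $k$ linear forms on $\mathbb R^p$ produce at most $(2k+1)^p$ vectors of signs in $\{-,0,+\}$. To see this, add one nonzero form at a time. Each existing sign region is convex, so it splits only if it meets the kernel of the new form, and then into at most three parts. The bound follows by induction from $(2k-1)^p+2(2k-1)^{p-1}\le(2k+1)^p$. ∎

To pass between the two models, give $[N]\times[0,1]$ the uniform distribution. Call the two coordinates of an item its *type* and its *tag*. The *lift* $\tilde h$ of a catalog predictor $h$ applies $h$ to the set of types present, and returns the item of the chosen type with the largest tag.

**Lemma 5 (Lifting).** *We have $K(\tilde h)\le K(h)+n^3/N$. For each $M$, the infimal top-$M$ errors of order-$j$ scores on $h$ and on $\tilde h$ differ by at most $n^2/N$.*

*Proof.* The types are distinct except with probability at most $n^2/N$. Conditional on distinct types, they form a uniform $n$-set, and $\tilde h$ has the same choice and decoys as $h$. This gives the first claim. The conditioning changes any probability by at most $n^2/N$.

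A catalog score lifts by ignoring tags and setting terms with repeated types to zero. Conversely, given a score on tagged items, attach an independent uniform tag to every type. This produces a random catalog score of the same order. Its expected error is the error of the original score conditional on distinct types, so some fixed assignment of tags does at least as well. ∎

*Proof of Theorem 2.* Let $\eta=\min\{\epsilon,K/j\}/4$ and $\beta=K/j-2\eta$. Let $\mathcal R$ consist of the rules induced by order-$j$ scores, for all $M\le n$. By Lemma 4, $\ln|\mathcal R|=O(N^j\log N)=o(N^{j+1})$.

For large $N$, Lemma 3 therefore gives a catalog predictor with $K(h)\le K-j\eta$, on which every such rule has error at least $(1-M/n)K/j-3\eta$. Take $N$ large enough that also $n^3/N\le\eta$. By Lemma 5, the lift has the required properties. ∎

## Appendix C. Estimation Error

*Proof of Theorem 3, part 1.* For large $N$, Lemma 5 gives $K(\tilde h)\le K+n^3/N\le K+1$. Apply Theorem 1 to $\tilde h$ with accuracy $\epsilon/2$, and return to the catalog by Lemma 5. This gives an order-$j$ score with top-$M$ error at most $K/j+\epsilon/2+o(1)$, uniformly in $h$.

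Let $\mathcal R$ be the family in Lemma 4, and take
$$m=\big\lceil32\epsilon^{-2}\ln(2N|\mathcal R|)\big\rceil=O(jn\epsilon^{-2}N^j\log N).$$
By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ every rule in $\mathcal R$ has empirical error within $\epsilon/8$ of its true error. An empirical minimizer then has error at most $K/j+3\epsilon/4+o(1)$. ∎

*Proof of Theorem 3, part 2.* Take $\eta$ and $\beta$ as in the proof of Theorem 2, and draw $h$ as in Lemma 3. Condition on the learner's random bits and on the $m$ training sets, which are independent of $h$. As the labels vary, the learner can output at most $n^m=\exp(o(N^{j+1}))$ rules.

Apply Lemma 3 to this family. With probability $1-o(1)$, we have $K(h)\le K$ and the output has error at least $(1-M/n)K/j-3\eta$. The $o(1)$ term is uniform over the conditioning. By averaging, some fixed $h$ with $K(h)\le K$ gives expected error at least $(1-M/n)K/j-3\eta-o(1)$. Since $4\eta\le\epsilon$, the claim follows. ∎

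## Appendix D. The Loss-Averse Example

*Proof of Proposition 2.* The first argument of $\mu$ is $z=\frac2\sigma(x-\max s+\sigma/2)$. The second is $1-x+\min s\ge0$. Up to a term depending only on $s$, the aggregate score is $\mu(z)-2z=-|z|$. So $h$ returns the item closest to $\max s-\sigma/2$. Ties have probability zero.

Only the largest item can be a decoy, and only if it is not chosen. This requires the top gap to be at most $\sigma$. If the next gap exceeds $\sigma$, then the second-largest item is chosen both before and after the removal. A decoy therefore requires both top gaps to be at most $\sigma$. The top three items have density $n(n-1)(n-2)x^{n-3}$, where $x$ is the smallest of them. Integrating gives $K(h)\le n(n-1)\sigma^2\le\theta^2$.

Now fix an order-1 score $u$. Consider sets whose top two items are $a<b$ and whose other items lie below $a-\sigma$. On these sets, $h$ returns $a$ if $b-a<\sigma$, and returns $b$ if $b-a>\sigma$. Call $(a,b)$ *bad* if $u$ does not strictly prefer the returned item to the other one. Then
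$$\mathrm{err}_1(u,h)\ge n(n-1)W,\qquad W=\iint_{\text{bad}}(a-\sigma)_+^{n-2}\,da\,db .$$

For $x\in[\sigma,1-2\sigma]$ and $t\in(\sigma/2,\sigma)$, the choices on the pairs
$$(x,\,x+t),\qquad(x+t,\,x+2t),\qquad(x,\,x+2t)$$
form a cycle, so at least one pair is bad. In each pair, $a\ge x$. The three maps $(x,t)\mapsto(a,b)$ are injective, with Jacobians $1$, $1$ and $2$. The first two give gaps below $\sigma$ and the third gives gaps above $\sigma$, so each bad pair is counted with total weight at most two. Hence
$$2W\ge\int_{\sigma/2}^{\sigma}\int_\sigma^{1-2\sigma}(x-\sigma)^{n-2}\,dx\,dt=\frac\sigma2\cdot\frac{(1-3\sigma)^{n-1}}{n-1}.$$
Since $\sigma=\theta/n$ and $\theta\le1/6$, this gives $\mathrm{err}_1(u,h)\ge\frac\theta4(1-3\theta)\ge\frac\theta8$. ∎
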